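# A tail-index threshold for tuning the Metropolis algorithm by expected squared jumped distance on symmetric convex measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale of a random walk Metropolis kernel is often chosen to maximize the expected squared jumped distance (ESJD). We ask how much can be gained over this choice for centrally symmetric densities $W^{-(d+\nu)}$ on $\mathbf R^d$, with $W$ convex and tail index $\nu\ge5$. The tuned proposal is Gaussian with covariance proportional to that of the target, and efficiency is measured for the worst linear functional. If $\nu\ge C\sqrt d$, and in particular for every symmetric log-concave target, no Gaussian random walk kernel beats the ESJD maximizer by more than a universal factor. If $5\le\nu\le c\sqrt d$, there is a spherical target on which the ESJD maximizer has autocorrelation time exponential in $d$, although a smaller scale achieves order $d^2/\nu^2$. An exponential loss also occurs in estimating a half-space probability under the multivariate $t_3$ distribution.

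**Key Words.** Acceptance rates; asymptotic variance; convex measures; expected squared jumped distance; heavy tails; Metropolis algorithm

## 1 Introduction

### 1.1 Tuning by jumped distance: motivation and difficulties

Pasarica and Gelman (2004) tune the Metropolis algorithm by matching the shape of the proposal to the target covariance and choosing the scale that maximizes the ESJD. The quantity they wish to control is the variance of the sample mean. That variance involves all autocorrelations of the chain, whereas the ESJD determines only the first. They leave open how the ESJD is related to the speed of the chain.

For regular product targets the two criteria agree in the diffusion limit (Roberts, Gelman, and Gilks (1997)). For more general targets the ESJD is often adopted as the measure of efficiency (Sherlock and Roberts (2009), Yang, Roberts, and Rosenthal (2020)). Andrieu et al. (2024) bound the spectral gap and asymptotic variance at every scale for smooth, strongly log-concave targets. Liu and Tong (2026) and Andrieu and Power (2026) relax those assumptions, with bounds that depend on regularity constants of the density.

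There are also reasons for caution. Vogrinc and Kendall (2021) observe in simulations that ESJD tuning can trap the chain in local modes of rough targets. Kamatani (2014) shows that heavy-tailed normal mixtures slow the natural time scale from $d$ to $d^2$. We know of no earlier result that compares the ESJD maximizer with the best kernel uniformly over a class of nonsmooth or heavy-tailed targets.

### 1.2 Our results: a threshold at tail index $\sqrt d$

We work with the symmetric convex measures of Borell (1975). They are unimodal, need not be smooth, and are graded by a tail index $\nu$. For $\nu\ge5$, Gaussian proposals and linear functionals, the worst-case loss from ESJD tuning changes from bounded to exponential when $\nu$ is of order $\sqrt d$.

1. If $\nu\ge C\sqrt d$, the ESJD maximizer is within a universal factor of the best Gaussian random walk kernel, whatever the covariance of the latter.
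2. If $\nu\le c\sqrt d$, it loses an exponential factor on the target proportional to $(1+|x|)^{-(d+\nu)}$. On this target every efficient scale has acceptance rate $1-O(\nu/\sqrt d)$.
3. Below the threshold, shrinking the ESJD maximizer by a factor of order $\nu/\sqrt d$ limits the loss to $O(d/\nu^2)$ throughout the class. No shrinkage of milder order avoids the exponential loss.

These statements concern the fixed kernel that the adaptation aims at, defined by the exact covariance and the exact ESJD.

Section 2 states the results. Section 3 proves the upper bound by decomposing the target into level sets, Section 4 treats the examples, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The efficiency of the ESJD-optimal kernel

### 2.1 Notation

Let $\mathcal C(d,\nu)$ be the set of even probability densities $\pi=W^{-(d+\nu)}$ with $W:\mathbf R^d\to(0,\infty]$ convex. Such a $W$ grows at least linearly, so moments of order less than $\nu$ are finite. The class contains the $t_\nu$ density and, for every $\nu$, all even log-concave densities.

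Let $\Sigma$ be the covariance of $\pi$, and let $(\theta_t)$ be the stationary Metropolis chain with proposal $N(\theta_t,\gamma^2\Sigma)$. Its ESJD is
$$h(\gamma)=\mathbf E\|\theta_{t+1}-\theta_t\|_{\Sigma^{-1}}^2,$$
and $\gamma_*$ denotes any maximizer. The autocorrelation time of a function $F$, which is the reciprocal of its efficiency, is
$$\tau(F,\gamma)=1+2\sum_{t\ge1}\mathrm{corr}(F(\theta_0),F(\theta_t)).$$
Write $\tau(\gamma)$ for its supremum over nonzero linear $F$. Write $\tau_{\min}$ for the infimum of the same supremum over all proposals $N(\theta_t,\Gamma)$ with $\Gamma$ positive definite.

The letters $c,C$ denote positive universal constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The unit ball is $B$, the volume of $K$ is $|K|$, and $Z$ is standard normal in $\mathbf R^d$. The density of $\gamma Z$ is $\varphi_\gamma$.

### 2.2 Two lower bounds

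Consider any centered Gaussian increment density $\varphi$. The Dirichlet form of the chain is
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2\min\{\pi(x),\pi(y)\}\varphi(y-x)\,dx\,dy.$$
The transition operator is positive (Rudolf and Ullrich (2013)), so autocorrelation times are at least 1. For centered $F$ with autocorrelation time $\tau_F$, the spectral theorem gives
$$(1+\tau_F)\,\mathrm{var}_\pi F=2\sup_{f\text{ bounded}}\frac{(\int Ff\pi)^2}{\mathcal E(f)}.\tag{1}$$
Let $a(x)$ be the probability of accepting a move from $x$. Then $\mathcal E(f)\le2\int f^2a\pi$. Taking truncations of $F$ and of $F/a$ in (1) gives the standard bounds
$$1+\tau_F\ge\frac{4\,\mathrm{var}_\pi F}{\mathbf E(F(\theta_1)-F(\theta_0))^2},\qquad
1+\tau_F\ge\frac1{\mathrm{var}_\pi F}\int\frac{F^2}{a}\,\pi.\tag{2}$$
The first implies $\tau(\gamma)\ge2d/h(\gamma)\ge2\gamma^{-2}$. The second measures holding times, which the ESJD can miss.

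### 2.3 Efficiency properties

**Theorem 1.** There is a universal constant $C_0$ with the following property. Let $d\ge1$, $\nu\ge5$ and $\pi\in\mathcal C(d,\nu)$, and put
$$\kappa=\min\left\{1,\frac{\nu}{C_0\sqrt d}\right\}.$$
Then $h$ has a maximizer, and every maximizer satisfies
$$h(\gamma_*)\asymp d\gamma_*^2,\qquad \tau_{\min}\ge c\gamma_*^{-2},\qquad \tau(\gamma)\le C\gamma^{-2}\quad\text{for }0<\gamma\le\kappa\gamma_*.$$
In particular, if $\nu\ge C_0\sqrt d$, then $\tau(\gamma_*)\asymp\tau_{\min}\asymp d/h(\gamma_*)$.

*Proof.* See Section 3.

**Theorem 2.** Let $5\le\nu\le\sqrt d$ and $\pi(x)\propto(1+|x|)^{-(d+\nu)}$.

(a) We have $\inf_\gamma\tau(\gamma)\asymp\tau(\kappa\gamma_*)\asymp d^2/\nu^2$.

(b) For every $\beta>0$, and for every scale $\gamma$ with average rejection probability $\eta$,
$$1+\tau(\beta\gamma_*)\ge\left(\frac{c\beta\sqrt d}{\nu}\right)^d,\qquad 1+\tau(\gamma)\ge\left(\frac{c\eta\sqrt d}{\nu}\right)^d.$$

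(c) Suppose $\nu\le c\sqrt d$ and $2\le n\le e^{cd}$. At scale $\gamma_*$, the average of a coordinate over $n$ stationary iterations has variance at least $\exp(-C\nu\sqrt{\log n})$ times the variance of that coordinate.

*Proof.* See Section 4.1.

**Remark.** Part (c) shows that the loss is present in finite runs. For fixed $\nu$, the error decays more slowly than any power of $n$ over an exponentially long range. At scale $\kappa\gamma_*$ the same variance ratio is at most $Cd^2/(\nu^2n)$.

## 3 The Gaussian kernel on level sets

### 3.1 Results from convex geometry

We use the following facts.

**(F1)** Marginals of log-concave functions are log-concave. If $\Psi:\mathbf R^d\times\mathbf R^k\to(0,\infty]$ is convex and $\mu>0$, then $(\int\Psi(x,y)^{-(d+\mu)}dx)^{-1/\mu}$ is convex in $y$ (Borell (1975), Brascamp and Lieb (1976)).

**(F2)** A log-concave density in dimension one or two, with mean zero and identity covariance, is at most $Ce^{-c|x|}$ everywhere and at least $c$ for $|x|\le c$. In dimension one it is at most 1 (see Lovász and Vempala (2007), Section 5).

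**(F3)** The law $N(y,\sigma^2I)$ conditioned on a convex body has covariance at most $\sigma^2I$ (Brascamp and Lieb (1976)).

**(F4)** Every log-concave probability measure $m$ satisfies $\mathrm{var}_m g\le C\|\mathrm{Cov}\,m\|_{\rm op}\int|\nabla g|^2dm$ for locally Lipschitz $g\in L^2(m)$. This is the Kannan–Lovász–Simonovits conjecture, proved in Bizeul, Klartag, and Lehec (2026, Theorem 1.1) using a criterion of Song and Zhang.

For a convex body $K$ with outer normal $n$, define
$$\iota(K)=\frac{\mathrm{area}(\partial K)}{|K|},\qquad O_K(z)=\frac{|K\cap(K-z)|}{|K|},\qquad N_K(z)=\frac1{2|K|}\int_{\partial K}|z\cdot n|.$$
Then $\mathbf EN_K(Z)$ is a universal multiple of $\iota(K)$. For unit $z$, $|K|N_K(z)$ is the volume of the projection of $K$ on $z^\perp$. Decomposing $K$ into chords parallel to $z$ shows that $O_K(tz)$ has right derivative $-N_K(z)$ at $t=0$. Together with log-concavity of $O_K$, it also gives
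$$1-N_K\le O_K\le e^{-N_K}.\tag{3}$$
Finally, $|K+\rho B|$ is a polynomial in $\rho$ with nonnegative coefficients, by Steiner's formula. It is log-concave in $\rho$, and hence at most $|K|e^{\rho\iota(K)}$.

### 3.2 Estimates for one convex body

Let $\ell_\gamma=\mathbf 1_K*\varphi_\gamma$ and $a_K(\gamma)=|K|^{-1}\int_K\ell_\gamma$. These are the local and average acceptance probabilities for the uniform target on $K$. Let $\mathrm{Cov}\,K$ be the covariance of that target and $\Lambda(K)$ its largest eigenvalue, and put
$$\mathcal E_K(f)=\frac12\iint_{K\times K}(f(x)-f(y))^2\varphi_\gamma(y-x)\,dx\,dy.$$
In this section and the Appendix, $F(x)=v\cdot x$ for an arbitrary unit vector $v$.

The first estimate bounds holding times, however sharp the corners of $K$ may be.

**Proposition 1.** For every convex body $K$ and every $\gamma>0$,
$$\int_K\frac{dx}{\ell_\gamma}\le\int e^{-\mathrm{dist}(y,K)^2/(e\gamma^2)}dy,\qquad
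\int_K\frac{F^2}{\ell_\gamma}\le C\int(F(y)^2+\gamma^2)\,e^{-\mathrm{dist}(y,K)^2/(6\gamma^2)}dy.$$

*Proof.* See Appendix.

The first right-hand side is a rescaled Wills functional (Hadwiger (1975)). The next estimate is a Poincaré inequality for the chain of accepted moves, a Gaussian version of the speedy walk of Kannan, Lovász, and Simonovits (1997).

**Proposition 2.** If $K=-K$ and $f$ is bounded, then
$$\inf_b\int_K(f-b)^2\ell_\gamma\le C\left(1+\frac{\Lambda(K)}{\gamma^2}\right)\log^2\!\left(\frac e{a_K(\gamma)}\right)\mathcal E_K(f).$$

*Proof.* See Appendix.

The third estimate prevents rare favorable directions from drawing the ESJD maximizer to a large scale.

**Proposition 3.** If $K=-K$ and $\mathrm{Cov}\,K\asymp I$, then $N_K(z)\ge c|z|$ and
$$\mathbf E\,N_K(Z/|Z|)^{-3}\le C\big(\sqrt d/\iota(K)\big)^3.$$

*Proof.* See Appendix.

### 3.3 Combining the level sets

Fix $\pi\in\mathcal C(d,\nu)$ with $\nu\ge5$. After a linear change of variables, $\Sigma=I$. We may take $W$ lower semicontinuous. For $0<s<1/W(0)$ define the symmetric convex bodies
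$$K_s=\{W\le1/s\},\qquad D_s=sK_s.$$
The set $\{(u,s):u\in D_s\}$ is convex, because $sW(u/s)$ is convex. Let $(U,S)$ have the log-concave density proportional to $s^{\nu-5}$ on this set. Its total mass is finite, being a multiple of $\int W^{-(d+\nu-4)}$. The density of $S$ is $q(s)\propto s^{d+\nu-5}|K_s|$.

Multiply $W$ by a constant so that $\mathbf ES=1$, keeping $\pi\propto W^{-(d+\nu)}$. Since the $K_s$ are nested,
$$\min\{\pi(x),\pi(y)\}=\frac1{\mathbf ES^4}\,\mathbf E\left[S^4\,\frac{\mathbf 1_{K_S}(x)\mathbf 1_{K_S}(y)}{|K_S|}\right].\tag{4}$$

Let $\delta$ be the standard deviation of $S$, and define the convex function $V=1-\log(\delta q)$. By (F2) and the positivity of $S$, we have $\delta\le C$, $\mathbf ES^4\asymp1$, and
$$V\ge1,\qquad |s-1|\le C\delta V(s),\qquad s\le CV(s),\qquad V\le C\text{ on }[1-c\delta,1+c\delta].\tag{5}$$
Write $|V'|$ for the larger absolute one-sided derivative of $V$, and set
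$$R(s)=1+|s-1|\,|V'(s)|,\qquad N=N_{K_1},\qquad\iota=\iota(K_1).$$

**Proposition 4.**

(a) We have $\Lambda(D_s)\le CV(s)^2$ for all $s$, and $\mathrm{Cov}\,K_1\asymp I$.

(b) We have $N_{K_s}\le CsR(s)N$ for all $s$, and $N_{K_s}\ge cN$ for $s\in[1,1+c\delta]$. Moreover $\mathbf E[S^jR(S)]\le C$ for $0\le j\le5$.

*Proof.* See Appendix.

The threshold $\sqrt d$ comes from the next estimate.

**Proposition 5.** The function $M(\rho)=\mathbf E[\,|K_S+\rho B|/|K_S|\,]$ satisfies
$$M(\rho)\le\exp\left(C\rho\iota+C\frac d{\nu^2}\rho^2\iota^2\right),\qquad\rho\ge0.$$

*Proof.* Put $\mu=\nu-4\ge\nu/5$. The function $W_\rho(x)=\min_{|z|\le\rho}W(x+z)$ is jointly convex in $(x,\rho)$, and $M(\rho)$ is proportional to the finite integral $\int W_\rho^{-(d+\mu)}$. By (F1), $M^{-1/\mu}$ is convex.

Steiner's formula, dominated convergence and Proposition 4(b) give $M'(0)=\mathbf E\iota(K_S)\le b\iota$ for a universal $b$. Hence $M(\rho)^{-1/\mu}\ge1-b\rho\iota/\mu$. It follows that $M(\rho)\le e^{2b\rho\iota}$ for $\rho\le\rho_1=\mu/(2b\iota)$.

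For $\rho>\rho_1$ we have $K_s+\rho B\subset(\rho/\rho_1)(K_s+\rho_1B)$. Therefore
$$M(\rho)\le(\rho/\rho_1)^dM(\rho_1)\le\exp(d\rho^2/\rho_1^2+2b\rho\iota).\qquad\square$$

To sum Proposition 1 over levels, define
$$\omega_s(y)=\frac{e^{-\mathrm{dist}(y,K_s)^2/(6\gamma^2)}}{|K_s|},\qquad w(s)=\int\omega_s,\qquad m(s)=s^4\int F^4\omega_s.$$

**Proposition 6.** For each $A>0$ there are $C_0$ and $C_A$, depending only on $A$, such that $\gamma\iota\le A\min\{1,\nu/(C_0\sqrt d)\}$ implies
$$\mathbf E\,m(S)\le C_A,\qquad\sup_s\delta q(s)w(s)\le C_A,\qquad\mathbf E[w(S)V(S)^8]\le C_A.$$

*Proof.* See Appendix.

### 3.4 Proof of Theorem 1

*Locating the maximizer.* Define
$$O(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx,\qquad N_\pi=\frac{\mathbf E[S^4N_{K_S}]}{\mathbf ES^4}.$$
Proposition 4(b) gives $N_\pi\asymp N$. By (3), (4) and dominated convergence, $O\ge1-N_\pi$, and $O(tz)$ has right derivative $-N_\pi(z)$ at zero. Applying (F1) to $\max\{W(x),W(x+z)\}$ shows that $O^{-1/\nu}$ is convex. Consequently
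$$1-CN\le O\le(1+N_\pi/\nu)^{-\nu}\le C\min\{N^{-5/2},N^{-3}\}.\tag{6}$$
Now $h(\gamma)=\gamma^2\mathbf E[|Z|^2O(\gamma Z)]$, and $|Z|$ is independent of $Z/|Z|$. Proposition 3 and (6) give
$$d\gamma^2(1-C\gamma\iota)\le h(\gamma)\le\min\left\{d\gamma^2,\ C\frac d{\iota^2}(\gamma\iota)^{-1/2}\right\}.$$
Thus the continuous function $h$ has a maximizer, and every maximizer satisfies $\gamma_*\asymp1/\iota$ and $h(\gamma_*)\asymp d/\iota^2$. Fix a universal $A$ with $\gamma_*\iota\le A$, and take $C_0$ from Proposition 6.

*Bounding all competitors.* Let $\Gamma$ have smallest eigenvalue $\gamma^2$, with unit eigenvector $v$. The function $O$ is even and has convex superlevel sets. For $d\ge4$, the inequality of Anderson (1955), (6) and Proposition 3 give
$$\mathbf EO(\Gamma^{1/2}Z)\le\mathbf EO(\gamma Z)\le C(\gamma\iota)^{-3}.$$
By Hölder's inequality and $O\le1$, the mean squared jump of $v\cdot\theta_t$ is at most $C\gamma^2(\mathbf EO(\Gamma^{1/2}Z))^{2/3}\le C\iota^{-2}$. So (2) gives $\tau_{\min}\ge c\iota^2$.

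For $d\le3$, the symmetric body $K_1$ contains $cB$ because $\mathrm{Cov}\,K_1\ge cI$. Hence $\iota\le C$, and $\tau_{\min}\ge1$ suffices.

*The upper bound.* Let $\gamma\le\kappa\gamma_*$. Proposition 3 gives $\iota\ge c$, so $\gamma\le C$. By symmetry $\int_{K_s}Ff=\int_{K_s}F(f-b)$ for every constant $b$. The Cauchy–Schwarz inequality and Propositions 1 and 2 therefore give
$$\left(\int_{K_s}Ff\right)^2\le\Xi(s)\,|K_s|\,\mathcal E_{K_s}(f),$$
where
$$\Xi(s)=C\left(1+\frac{\Lambda(K_s)}{\gamma^2}\right)\log^2\!\left(\frac e{a_{K_s}(\gamma)}\right)\int(F^2+\gamma^2)\omega_s.$$

By Jensen's inequality and Propositions 1 and 6, $1/a_{K_s}\le w(s)\le Ce^{V(s)}$. By (5) and Proposition 4(a), $s^2(\gamma^2+\Lambda(K_s))\le CV^2$. Also $s^2\int(F^2+\gamma^2)\omega_s\le\sqrt{mw}+CV^2w$. Hence
$$s^4\Xi(s)\le C\gamma^{-2}V^4(\sqrt{mw}+V^2w)\le C\gamma^{-2}(m+V^8w).$$
Using (4), the Cauchy–Schwarz inequality in $S$, and Proposition 6, we obtain
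$$\left(\int Ff\pi\right)^2\le\frac{\mathbf E[S^4\Xi(S)]}{\mathbf ES^4}\,\mathcal E(f)\le C\gamma^{-2}\mathcal E(f).$$
Formula (1) completes the proof. $\square$

## 4 Examples

Both examples are spherical, with $\Sigma=\varsigma^2I$. We use the original coordinates and put $L=\gamma\varsigma\sqrt d$. The increment $z$ then has the $N(0,L^2I/d)$ density, denoted by $\varphi$.

### 4.1 A scale mixture of spherical Laplace distributions

We prove Theorem 2. Its target arises by giving a gamma prior to the rate $\lambda$ of the density proportional to $\lambda^de^{-\lambda|x|}$. The radius $|\theta|$ is distributed as $G_d/G_\nu$, a ratio of independent standard gamma variables. Thus
$$\varsigma^2=\frac{d+1}{(\nu-1)(\nu-2)}\asymp\frac d{\nu^2},\qquad\mathbf E\frac{d+\nu}{1+|\theta|}=\nu.$$

*The ESJD favors long steps.* We have
$$1-O(z)\le\frac12\int|z\cdot\nabla\pi|\le\frac{\nu|z|}{2\sqrt d}.$$
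So a rejection rate $\eta$ forces $L\ge2\eta\sqrt d/\nu$. The same bound gives $h(\gamma)\ge d\gamma^2(1-C\gamma\sqrt d)$. Hence $d\gamma_*^2\ge h(\gamma_*)\ge c$, and $L\ge c\sqrt d/\nu$ at $\gamma_*$.

*Long steps stick near the mode.* The acceptance probability satisfies
$$a(x)\le\int\frac{\pi(y)}{\pi(x)}\varphi(y-x)\,dy\le\frac{\varphi(0)}{\pi(x)}.$$
Integrating $\varphi$ over $LB$ shows that $\varphi(0)|B|\le(\sqrt e/L)^d$. Since $\int(1+|x|)^{-(d+1)}dx=|B|$ and $1\le\nu\le d$, we have $\pi\ge4^{-d}/|B|$ on $B$. By (2),
$$1+\tau(\gamma)\ge\frac1{\varsigma^2\varphi(0)}\int_Bx_1^2\pi(x)^2dx\ge\frac1{\varsigma^2(d+2)}\left(\frac L{16\sqrt e}\right)^d\ge(cL)^d.\tag{7}$$
This proves (b).

If $L$ exceeds a large constant, (7) gives $1+\tau(\gamma)\ge4^d$. Otherwise $\tau(\gamma)\ge2\gamma^{-2}\ge cd^2/\nu^2$. Theorem 1 gives $\tau(\kappa\gamma_*)\le Cd^2/\nu^2$, which proves (a).

*Finite runs.* Under the assumptions of (c) we have $L\ge1$. Let $r\ge L$ and $|x|\le r$. Except with probability $2e^{-cdL^2/r^2}$, both $|z|^2\ge L^2/2$ and $2x\cdot z\ge-L^2/4$. In that case $|x+z|-|x|\ge L^2/(12r)$, and the Metropolis ratio is at most $(1+L^2/(24r^2))^{-d}$. Thus
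$$a(x)\le3e^{-cdL^2/r^2}.$$

Take $r=L(cd/\log(6n))^{1/2}$, which is at least $L$ in the stated range of $n$. Then $a\le1/(2n)$ on the ball of radius $d/(\nu t)$, where $t=C\sqrt{\log n}\ge1$. A chain started in that ball stays still for $n$ steps with probability at least $1/2$.

The event $\{d/2\le G_d\le d,\ \nu t\le G_\nu\le2\nu t\}$ has probability at least $ce^{-2\nu t}$. On it, $d/(4\nu t)\le|\theta|\le d/(\nu t)$. By spherical symmetry, the average of a coordinate therefore has variance at least $c\varsigma^2t^{-2}e^{-2\nu t}$. This proves (c). $\square$

### 4.2 Multivariate $t$ target distribution

The same mechanism affects a standard test case. The $t_3$ distribution lies outside the range of Theorem 1, and we consider a bounded function.

**Theorem 3.** Let $\pi(x)\propto(1+|x|^2/3)^{-(d+3)/2}$ and $F(x)=\mathrm{sign}(x_1)$. For all large $d$,
$$\tau(F,\gamma_*)\ge e^{cd},\qquad\text{whereas}\qquad\tau\big(F,1/(3\sqrt d)\big)\le Cd.$$

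*Proof.* Here $\varsigma^2=3$. The target is the mixture of the densities $\pi_\lambda$ of $N(0,I/\lambda)$, where $\lambda$ has density proportional to $\lambda^{1/2}e^{-3\lambda/2}$. All components decrease with $|x|$, so
$$\min\{\pi(x),\pi(y)\}=\mathbf E\min\{\pi_\lambda(x),\pi_\lambda(y)\}.\tag{8}$$

As in Sherlock and Roberts (2009), it follows that $h=\frac83\mathbf E\psi(|z|/2)$, where $\psi(u)=u^2\,\mathbf P(t_3>u)$. The function $\psi$ is continuous and vanishes at $0$ and $\infty$. So $h-\frac83\psi(L/2)\to0$ uniformly in $L$ as $d\to\infty$. The sign of $\psi'(u)$ is that of
$$\int_1^\infty\left(\frac{3+u^2}{3+u^2y^2}\right)^2dy-\frac12.$$
The integral is strictly decreasing in $u$ and equals $0.570\ldots$ at $u=\sqrt3$. Hence, at $\gamma_*$, $L$ converges to a finite limit $L_0$ with $L_0^2>12$.

Fix a small $\epsilon>0$ and let $g(x)=e^{-\epsilon^2d|x|^2/2}$. By (2) and the Cauchy–Schwarz inequality,
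$$1+\tau(F,\gamma_*)\ge\frac{(\int g\pi)^2}{\int g^2a\pi}.\tag{9}$$
Write $\lambda=\epsilon dt$. Then $\int g\pi_\lambda=(1+\epsilon/t)^{-d/2}\ge e^{-\epsilon d/(2t)}$. Since $\min_t(3t+1/t)=2\sqrt3$, the numerator of (9) is at least $\exp\{-\frac{\epsilon d}2(\sqrt{48}+o(1))\}$.

By (8), the denominator is $\mathbf EI_\lambda$, where
$$I_\lambda=\iint g(x)^2\min\{\pi_\lambda(x),\pi_\lambda(x+z)\}\varphi(z)\,dx\,dz\le(1+2\epsilon/t)^{-d/2}.$$
For $t\ge2\epsilon$, bound the minimum by $\pi_\lambda(x)^{1/2-\epsilon/t}\pi_\lambda(x+z)^{1/2+\epsilon/t}$. Gaussian integration then gives
$$I_\lambda\le(1+2\epsilon/t)^{-d/2}(1+\epsilon tL^2/4)^{-d/2}.$$
Use the second bound for $t\in[1/10,10]$ and the first elsewhere. Since $\min_t\{(3+L_0^2/4)t+2/t\}=\sqrt{24+2L_0^2}$, we obtain
$$\mathbf EI_\lambda\le\exp\left\{-\frac{\epsilon d}2\left(\min\Big\{20,\sqrt{24+2L_0^2}\Big\}-O(\epsilon)-o(1)\right)\right\}.$$
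The minimum exceeds $\sqrt{48}$. For small enough $\epsilon$, (9) is therefore exponentially large.

For the upper bound, Andrieu et al. (2024, Theorem 1) show that the chain with target $\pi_\lambda$ has spectral gap at least $c\lambda L^2e^{-2\lambda L^2}/d$. The function $F$ has mean zero and variance one under every $\pi_\lambda$. At $\gamma=1/(3\sqrt d)$ we have $L^2=1/3$. So (1), (8) and the Cauchy–Schwarz inequality give $\tau(F,\gamma)\le Cd\,\mathbf E[\lambda^{-1}e^{2\lambda/3}]\le Cd$. $\square$

## 5 Discussion

For symmetric convex measures above the threshold, no other objective function or proposal covariance can improve the worst-case efficiency of the sample mean by more than a constant factor among Gaussian random walks. Below the threshold the improvement can be exponential. The ESJD is an average over the target, so it barely registers a small region in which the chain is almost immobile. Theorem 2(b) shows that coercing the acceptance rate to a fixed value less than one has the same defect when $\nu=o(\sqrt d)$.

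We have located the threshold only up to universal constants, and these are not sharp enough to guide numerical tuning. The threshold concerns the worst target in the class, and individual heavy-tailed targets may behave well. Symmetry is used in an essential way, since it makes linear functions centered on every level set. Asymmetric targets and radial functions also involve the motion between levels, and we have not determined the loss from ESJD tuning in those cases.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170-176.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* **34**. arXiv:2211.08959.

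Andrieu, C., and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan-Lovász-Simonovits conjecture. arXiv:2610.05474.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* **6**, 111-136.

Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22**, 366-389.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*.

Hadwiger, H. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik* **79**, 213-221.

Kamatani, K. (2014). Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.

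Kannan, R., Lovász, L., and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms* **11**, 1-50.

Leinster, T., and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy* **18**, 88.

Liu, S., and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30**, 307-358.

Pasarica, C., and Gelman, A. (2004). Adaptively scaling the Metropolis algorithm using expected squared jumped distance. Technical report, Columbia University. Published in *Statistica Sinica* **20** (2010), 343-364.

Roberts, G. O., Gelman, A., and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* **7**, 110-120.

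Rudolf, D., and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability* **18**.

Sherlock, C., and Roberts, G. O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15**, 774-798.

Vogrinc, J., and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis-Hastings chains with rough target densities. *Annals of Applied Probability* **31**. arXiv:1910.09485.

Yang, J., Roberts, G. O., and Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Processes and their Applications* **130**. arXiv:1904.12157.

## Appendix

Throughout, $\sigma=\gamma/\sqrt2$, so that $\varphi_\sigma*\varphi_\sigma=\varphi_\gamma$.

### Proof of Proposition 1

The first step adapts the principle that maximum diversity does not depend on its order (Leinster and Meckes (2016)). Put $u=\mathbf 1_K/\ell_\gamma$ and $J=\int u<\infty$. Using $2u(x)u(y)\le u(x)^2+u(y)^2$ on $K\times K$,
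$$\|u*\varphi_\sigma\|_2^2=\iint u(x)u(y)\varphi_\gamma(x-y)\,dx\,dy\le\int_Ku^2\ell_\gamma=J.$$
If $g\ge0$ satisfies $g*\varphi_\sigma\ge1$ on $K$, then $J\le\int g\,(u*\varphi_\sigma)\le\|g\|_2\sqrt J$. Hence $J\le\|g\|_2^2$.

We construct such a $g$. Let $p$ be the nearest-point projection on $K$, and put $r(y)=|y-p(y)|$. The field $y-p(y)$ is the 1-Lipschitz gradient of the convex function $r^2/2$. Its derivative $H$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. The map
$$T(y)=p(y)+\sqrt e\,(y-p(y))$$
is a bi-Lipschitz bijection of $\mathbf R^d$ with $r(Ty)=\sqrt e\,r(y)$. Set $g=(\det DT)^{1/2}e^{-r^2/(2\gamma^2)}$. A change of variables gives $\|g\|_2^2=\int e^{-r^2/(e\gamma^2)}$.

Since $\log(1+(\sqrt e-1)t)\ge t/2$ on $[0,1]$,
$$\log g\ge\tfrac14\left(\mathrm{tr}\,H-r^2/\sigma^2\right).$$
For $x\in K$ and $Y=x+\sigma Z$, Gaussian integration by parts gives
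$$\sigma^2\,\mathbf E\,\mathrm{tr}\,H(Y)=\mathbf E[(Y-x)\cdot(Y-p(Y))]\ge\mathbf E\,r(Y)^2,$$
because $(p(Y)-x)\cdot(Y-p(Y))\ge0$. Thus $\mathbf E\log g(Y)\ge0$, and Jensen's inequality gives $g*\varphi_\sigma(x)\ge1$. This proves the first bound.

For the second, apply the first to each cap $K^t=K\cap\{F\ge t\}$ of positive volume. We have $\mathbf 1_{K^t}*\varphi_\gamma\le\ell_\gamma$ and
$$2\,\mathrm{dist}(y,K^t)^2\ge r(y)^2+(t-F(y))_+^2.$$
Since $2e<6$,
$$\int_K\frac{F_+^2}{\ell_\gamma}=\int_0^\infty2t\int_{K^t}\frac{dx}{\ell_\gamma}\,dt\le\int e^{-r^2/(6\gamma^2)}\int_0^\infty2t\,e^{-(t-F(y))_+^2/(6\gamma^2)}\,dt\,dy.$$
The inner integral is at most $C(F(y)^2+\gamma^2)$. The same argument applies to $-F$. $\square$

### Proof of Proposition 2

We smooth $f$ and apply a Poincaré inequality to the result. This device appears in work on the proximal sampler (Chen et al. (2022)) and is developed for Metropolis chains by Andrieu and Power (2026). Here we use it with the weight $\ell_\sigma^2$.

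Let $g(y)$ and $\mathrm{var}_yf$ be the mean and variance of $f$ under $N(y,\sigma^2I)$ conditioned on $K$. By Fubini's theorem,
$$\mathcal E_K(f)=\int\ell_\sigma(y)^2\,\mathrm{var}_yf\,dy,\qquad\int_K(f-b)^2\ell_\gamma=\mathcal E_K(f)+\int(g-b)^2\ell_\sigma^2.$$
Also $\nabla g(y)=\sigma^{-2}\mathrm{cov}_y(f(x),x)$. By (F3), $|\nabla g|^2\le\sigma^{-2}\mathrm{var}_yf$, so
$$\int|\nabla g|^2\ell_\sigma^2\le\sigma^{-2}\mathcal E_K(f).$$

Write $a=a_K(\gamma)$. The probability density $\ell_\sigma^2/(a|K|)$ is even and log-concave. It is at most $1/a$ times the log-concave density $\ell_\sigma/|K|$, whose covariance is $\mathrm{Cov}\,K+\sigma^2I$. By (F2), it gives the set $\{|F|>t\}$ probability at most
$$\min\left\{1,\ Ca^{-1}e^{-ct/\sqrt{\Lambda(K)+\gamma^2}}\right\}.$$
Its covariance therefore has norm at most $C(\Lambda(K)+\gamma^2)\log^2(e/a)$. Applying (F4) to $g$ under this density completes the proof. $\square$

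### Proof of Proposition 3

In this proof $a=a_K$ and $\iota=\iota(K)$. A projection contains the corresponding central section. So (F2) gives $N_K(v)\ge|K\cap v^\perp|/|K|\ge c_1$ for unit $v$. We now consider scales $\gamma\le1/(4c_1)$.

By (F2), the cap $A=K\cap\{F\ge c\}$ has volume at least $c|K|$. Let $A_z=K\cap(K-2z)\cap\{F\ge0\}$. The set $(A+A_z)/2$ lies in $K\cap(K-z)\cap\{F\ge c/2\}$. By the Brunn–Minkowski inequality its volume is at least $(|A||A_z|)^{1/2}\ge c|A_z|$. By symmetry $\mathbf E|A_{\gamma Z}|=|K|a(2\gamma)/2$. Averaging over $z=\gamma Z$ therefore gives
$$\inf_b\int_K(F-b)^2\ell_\gamma=\int_KF^2\ell_\gamma\ge c|K|\,a(2\gamma).$$

Let $\Delta$ have the even log-concave density $O_K\varphi_\gamma/a(\gamma)$. Then $\mathcal E_K(F)=\frac12|K|a(\gamma)\mathbf EF(\Delta)^2$. By Proposition 2 and (F2), for every unit $v$,
$$(\mathbf E|v\cdot\Delta|)^2\ge c\,\mathbf E(v\cdot\Delta)^2\ge\frac{c\gamma^2a(2\gamma)}{a(\gamma)\log^2(e/a(\gamma))}.$$
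On the other hand, (3) and Jensen's inequality give
$$\frac\iota2\min_{|v|=1}\mathbf E|v\cdot\Delta|\le\mathbf EN_K(\Delta)\le\mathbf E\log\frac1{O_K(\Delta)}\le\log\frac1{a(\gamma)}.$$
Combining the two displays,
$$a(2\gamma)\le\frac C{(\gamma\iota)^2}\,a(\gamma)\log^4\frac{e^4}{a(\gamma)}.\tag{10}$$

We claim that $a(\gamma)\le(\lambda_0/\lambda)^4$, where $\lambda=\gamma\iota$ and $\lambda_0$ is a large constant. This is trivial for $\lambda\le\lambda_0$. Suppose that $\lambda>\lambda_0$ and that the claim holds at $\gamma/2$. The function $t\log^4(e^4/t)$ increases on $(0,1]$, so (10) gives
$$a(\gamma)\le C\lambda^{-2}(1+\log\lambda)^4(\lambda_0/\lambda)^4\le(\lambda_0/\lambda)^4.$$
The claim follows by induction over dyadic intervals.

Finally, let $t\ge c_1$ and $\gamma=1/(4t\sqrt d)$. If $N_K(Z/|Z|)\le t$ and $|Z|\le2\sqrt d$, then $O_K(\gamma Z)\ge1/2$ by (3). These two events are independent, so
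$$\mathbf P(N_K(Z/|Z|)\le t)\le\tfrac83a(\gamma)\le C(t\sqrt d/\iota)^4.$$
For $t<c_1$ the probability is zero. Integrating this bound proves the proposition. $\square$

### Proof of Proposition 4

(a) Let $\sigma_v^2=\mathbf EF(U)^2$. By (4) and $\Sigma=I$, we have $\mathbf E[S^2F(U)^2]=\mathbf ES^4\asymp1$. The left side is at most $C\sigma_v^2$, by the Cauchy–Schwarz inequality and (F2). It is at least $c\sigma_v^2$, because $\mathbf P(S\ge1)\ge c$ and $\mathbf P(|F(U)|\le\epsilon\sigma_v)\le2\epsilon$. Hence $\sigma_v\asymp1$.

By symmetry $F(U)$ and $S$ are uncorrelated, so (F2) applies to $(F(U)/\sigma_v,(S-1)/\delta)$. It bounds the conditional density of $F(U)$ given $S=s$ by $Ce^{V(s)-c|t|}$ at the point $t$. Given $S=s$, the vector $U$ is uniform on $D_s$. Thus $\Lambda(D_s)\le CV(s)^2$. At $s=1$ the conditional density is bounded by $C$, which also gives $\mathrm{Cov}\,K_1\ge cI$.

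(b) By (F1), the function
$$q(s)O_{D_s}(z)\propto s^{\nu-5}|D_s\cap(D_s-z)|$$
is jointly log-concave in $(s,z)$. For levels $s,r$ and $s_t=(1-t)s+tr$, this and (3) give
$$q(s)^{1-t}\big(q(r)O_{D_r}(z)\big)^t\le q(s_t)O_{D_{s_t}}(tz)\le q(s_t)e^{-tN_{D_{s_t}}(z)}.$$
Take logarithms, divide by $t$, and let $t\downarrow0$. The volumes of $D_s$ and of its projections are positive and log-concave in $s$, hence continuous. We obtain
$$N_{D_s}(z)\le|V'(s)|\,|s-r|+V(r)-V(s)-\log O_{D_r}(z).$$
If $N_{D_r}(z)=1/2$, then $-\log O_{D_r}(z)\le\log2\le V(s)$. By homogeneity,
$$N_{D_s}\le2\big(|V'(s)|\,|s-r|+V(r)\big)N_{D_r}.$$

Recall that $N_{K_s}=sN_{D_s}$. Taking $r=1$ gives the upper bound. Taking $s=1$ and $r\in[1,1+c\delta]$ gives the lower bound, since (5) and convexity imply $|V'(1)|\le C/\delta$.

Finally, $q|V'|=|q'|$ almost everywhere. Since $q$ is unimodal, (F2) gives $\int_{|s-1|\ge k\delta}|q'|\le Ce^{-ck}/\delta$ for integers $k\ge0$. Summing over $k$ bounds $\int s^j|s-1|\,|q'(s)|\,ds$ by a constant for $0\le j\le5$. $\square$

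### Proof of Proposition 6

Constants in this proof may depend on $A$. Let $\xi$ be standard exponential and put $\rho=\gamma\sqrt{6\xi}$. Then
$$\omega_s(y)=\frac{\mathbf P(y\in K_s+\rho B)}{|K_s|}.$$
If $C_0$ is large enough, Proposition 5 gives
$$\mathbf E\,M(e\rho)^5\le\mathbf E\,e^{C\sqrt\xi+\xi/2}\le C.\tag{11}$$

*The first two bounds.* For fixed $\rho$, extend the density of $(U,S)$, with the same formula and normalizing constant, to the convex set $\{(u,s):u\in D_s+s\rho B\}$. The resulting measure $Q_\rho$ is log-concave, has mass $M(\rho)$, and dominates the law of $(U,S)$.

Under $Q_\rho/M(\rho)$, the variable $F(u)$ has an even log-concave density that is at least $c/M(\rho)$ at zero. By (F2), $\int F(u)^4dQ_\rho\le CM(\rho)^5$. Averaging over $\xi$ gives $\mathbf Em(S)\le C$.

Let $q_\rho\ge q$ be the $s$-marginal of $Q_\rho$. For $|r-1|\le c\delta$, log-concavity gives $q_\rho((s+r)/2)\ge(cq_\rho(s)/\delta)^{1/2}$. Integrating over $r$ shows that $\delta q_\rho(s)\le CM(\rho)^2$. Since $q(s)w(s)=\mathbf Eq_\rho(s)$, the second bound follows from (11).

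*The third bound.* Let $\tilde w$ be defined like $w$, with $e\gamma$ in place of $\gamma$, and put $k=\log(\tilde w/w)\ge0$. By (11), $\mathbf E\tilde w(S)\le C$.

By Steiner's formula, $w(s)$ is a polynomial in $\gamma$ with nonnegative coefficients. So $\log w(s)$ is increasing and convex in $\log\gamma$. At the scale $1/\iota(K_s)$ it is at most $\log\mathbf Ee^{\sqrt{6\xi}}$. Therefore
$$\log w(s)\le C+k(s)\log_+(\gamma\iota(K_s)).\tag{12}$$

For $x$ larger than a suitable constant, split $\{s:x\le V(s)<2x\}$ into three parts.

1. Consider the part where $w\le e^{x/2}$. By (5), $\mathbf P(V(S)\ge x)\le e^{-3x/4}\delta^{-1}\int e^{1-V/4}\le Ce^{-3x/4}$. This part contributes at most $Ce^{-x/4}$ to $\int qw$.

2. The part where $k\ge\sqrt x$ contributes at most $e^{-\sqrt x}\,\mathbf E\tilde w(S)\le Ce^{-\sqrt x}$.

3. On the remainder, (12) gives $\gamma\iota(K_s)\ge e^{\sqrt x/4}$. Proposition 4(b) and (5) give $\gamma\iota(K_s)\le Cx(1+x\delta|V'(s)|)$. Hence $\delta|V'(s)|\ge cx^{-2}e^{\sqrt x/4}$. Since $V$ is convex and positive, $\int_{\{V<2x\}}|V'|\le4x$. The remainder thus has length at most $C\delta x^3e^{-\sqrt x/4}$. By the second bound of the proposition, it contributes at most $Cx^3e^{-\sqrt x/4}$.

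Altogether
$$\mathbf E[w(S);\ x\le V(S)<2x]\le Cx^3e^{-\sqrt x/4}.$$
Multiply by $(2x)^8$ and sum over dyadic $x$. The remaining levels have bounded $V$ and contribute at most $C\,\mathbf Ew(S)\le C$. $\square$
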